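\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short derivation of the fixed points behind mode collapse\\ in variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference can miss a mode of its target even when the variational family contains that target. Soletskyi, Gabri\'e and Loureiro explained this for a bimodal Gaussian mixture by reducing the gradient flow to three scalar equations and classifying their fixed points. We give a shorter proof of the reduction, the classification and the stability analysis. The gradient is a linear combination of the means, so stationarity is a linear relation among three vectors, and stability at the explicit fixed points is decided by a $2\times2$ matrix. The signs that were previously checked numerically follow by hand, with an exact stability threshold for the flipped solution. The same description proves that an attracting collapsed fixed point exists when the modes are far apart, and that none exists when they are close.
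\end{abstract}

\section{Introduction}
Variational inference (VI) replaces a distribution $p$ that is hard to sample by a tractable one, $q_\theta$, fitted by descent on $D_{\rm KL}(q_\theta\|p)$. When $p$ has several modes, the descent often settles on only some of them. This failure is called \emph{mode collapse}.

\citet{SGL} isolated it in a solvable model, where $p$ and $q_\theta$ are both mixtures of two Gaussians. Their main result, which is not stated as a numbered theorem, has three parts: closed equations for three summary statistics, a classification of the fixed points, and the stability of the explicit ones. They differentiate the reparametrized loss and simplify it term by term with Stein's lemma. They then find the fixed points by a case analysis involving the time derivative of a Gram determinant. Finally they linearize in three variables and, at four of the five explicit points, check the signs of the eigenvalues numerically.

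We keep the flow in vector form, which shortens all three steps. Our \textbf{main results} are:
\begin{itemize}
\item A self-contained proof of the three parts (Theorem~\ref{thm:main}) and of the equations for trainable weights (Proposition~\ref{prop:weights}). It uses one integration by parts, one comparison of coefficients and $2\times2$ matrices. No step is numerical.
\item As by-products, an explicit equation for the remaining fixed points and the exact radius at which the flipped solution becomes stable.
\item A proof of the behavior observed numerically at small and at large separation (Theorem~\ref{thm:collapse}). This goes beyond what \citet{SGL} prove, and Theorem~\ref{thm:main} does not depend on it.
\end{itemize}

\paragraph{Related work ---}
The model, the reduced equations, the three types of fixed points and their coplanarity are due to \citet{SGL}, who follow the summary statistics approach of \citet{SS}. \citet{FLG} extend the equations to trainable variances and annealing. Both papers on VI argue asymptotically that the two means decouple when the modes are far apart. The first step in our proof of Theorem~\ref{thm:collapse}(b) turns that idea into an inequality.

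Our starting point, the formula for the gradient as an expected difference of scores, is standard in VI with mixtures \citep{Lambert,Huix,PLK}. We rederive it below. The coefficient it produces is the minimum mean-square error for the mixture label, as the I-MMSE relation of \citet{GSV} would suggest. Testing coincident components by splitting them at fixed barycenter is a classical device for mixture models, see for instance \citet{FAA}.

\section{Variational inference and mode collapse}
Let $d\ge2$, $\|\mu_\star\|=R>0$, $w_\star,w_1\in(0,1)$ and $w_2=1-w_1$. The target and the variational distribution are
\begin{equation}
p=w_\star\cN(\mu_\star,I_d)+(1-w_\star)\cN(-\mu_\star,I_d),\qquad
q=w_1\cN(\mu_1,I_d)+w_2\cN(\mu_2,I_d),
\end{equation}
and the loss is $\cL=\int q\log(q/p)$. The means lie on the sphere of radius $R$ and follow
\begin{equation}\label{eq:sphere}
\dot\mu_i=-\Big(I_d-\frac{\mu_i\mu_i^\top}{R^2}\Big)\nabla_{\mu_i}\cL,\qquad i=1,2.
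\end{equation}
With $u_i=\mu_i/R$ and $u_\star=\mu_\star/R$, the summary statistics are
\[
m_i=u_i\cdot u_\star,\qquad s=u_1\cdot u_2 .
\]
As in \citet{SGL}, a trajectory \emph{collapses} if its statistics converge to a fixed point with $s>0$.

\section{Gradient flow on Gaussian mixtures}
Throughout, $z\sim\cN(0,1)$, $\sigma(y)=(1+e^{-y})^{-1}$, $h=\frac12\log\frac{w_\star}{1-w_\star}$ and $\delta=w_1-w_2$. Writing $y_s=R^2(s-1)+zR\sqrt{2(1-s)}$, the two functions of \citet{SGL} are
\begin{align}
f(s)&=\E\Big[w_1\,\sigma\big(y_s-\log\tfrac{w_1}{w_2}\big)^2+w_2\,\sigma\big(y_s+\log\tfrac{w_1}{w_2}\big)^2\Big],\label{eq:f}\\
g(m)&=1-2\,\E\,\sigma(2R^2m+2Rz+2h)=-\E\tanh(R^2m+Rz+h).\label{eq:g}
\end{align}
Clearly $f>0$, $|g|<1$ and $-R^2\le g'<0$. By the symmetry of $z$, the only zero of $g$ on $\mathbb R$ is $m_0=-h/R^2$. We abbreviate $f=f(s)$ and $g_i=g(m_i)$. An index $j$ that is not summed denotes the index other than $i$.

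\subsection{Dynamics at fixed weights}
The analysis rests on the following form of \eqref{eq:sphere}, derived in Appendix~\ref{app:means}:
\begin{equation}\label{eq:vector}
\dot u_i=-\sum_{l=1}^2M_{il}u_l-w_ig_iu_\star,\qquad
M=\begin{pmatrix}-sf-w_1m_1g_1&f\\ f&-sf-w_2m_2g_2\end{pmatrix}.
\end{equation}

\subsubsection{Fixed points and their stability}
Let $P$ be the symmetric $3\times3$ matrix with unit diagonal and off-diagonal entries $m_1,m_2,s$. For a configuration of means, it is the Gram matrix of $u_\star,u_1,u_2$. At a fixed point of \eqref{eq:flow} below, the \emph{Hessian} $H$ is minus the Jacobian of that system. The point is \emph{stable} if all eigenvalues of $H$ are positive, and \emph{unstable} if one is negative. The four points with $m_1,m_2\in\{\pm1\}$ and $s=m_1m_2$ are called \emph{corners}.

\begin{theorem}\label{thm:main}
\textbf{(a) Reduction.} Under \eqref{eq:sphere},
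\begin{equation}\label{eq:flow}
\begin{aligned}
\dot m_i&=-\big[(m_j-m_is)f+w_i(1-m_i^2)g_i\big],\qquad i=1,2,\\
\dot s&=-\big[2(1-s^2)f+w_1(m_2-m_1s)g_1+w_2(m_1-m_2s)g_2\big].
\end{aligned}
\end{equation}

\noindent\textbf{(b) Classification.} The fixed points $(m_1,m_2,s)\in[-1,1]^3$ of \eqref{eq:flow} are exactly the following.
\begin{enumerate}
\item[(i)] \emph{Opposite means:} $(1,-1,-1)$, the flipped point $(-1,1,-1)$ and, if $w_\star=\frac12$, also $(0,0,-1)$.
\item[(ii)] \emph{Perfect alignment:} $(1,1,1)$, $(-1,-1,1)$ and, if $|m_0|<1$, also $(m_0,m_0,1)$.
\item[(iii)] \emph{Other points:} the statistics of the configurations with $|s|<1$, $g_1g_2\ne0$ and
\begin{equation}\label{eq:third}
u_\star=c_1u_1+c_2u_2,\qquad c_1=-\frac{f}{w_2g_2},\quad c_2=-\frac{f}{w_1g_1}.
\end{equation}
These satisfy $|m_i|<1$ and $c_1c_2>0$, and $m_1\neq m_2$ if $w_1\ne w_2$.
\end{enumerate}
Every fixed point has $\det P=0$, that is, $s=m_1m_2\pm\sqrt{(1-m_1^2)(1-m_2^2)}$.

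\smallskip
\noindent\textbf{(c) Stability.} The eigenvalues of $H$ at a corner are
\begin{equation}\label{eq:eig}
\tr M,\qquad \tr M\pm\sqrt{4f^2+(w_1m_1g_1-w_2m_2g_2)^2}.
\end{equation}
At the other points of types (i) and (ii), with $b=(1-m_0^2)g'(m_0)<0$, they are
\begin{equation}\label{eq:eig0}
-4sf,\qquad \tfrac b2-sf\pm\sqrt{f^2+\delta^2b^2/4}.
\end{equation}
All points of type (ii) are unstable, and so is $(0,0,-1)$.

Suppose moreover that $w_1=w_\star$. Then the global minimum $(1,-1,-1)$ is stable for every $R$. The number $\kappa=f(-1)/(w_1w_2)$ decreases strictly from $1$ to $0$ as $R$ goes from $0$ to $\infty$. The flipped point is stable for $R>R_{\rm flip}$ and unstable for $R<R_{\rm flip}$, where $R_{\rm flip}\ge0$ is the radius at which
\[
\kappa=\frac{2}{1+\sqrt{1+8\delta^2}} .
\]
\end{theorem}

The proof is in Appendices~\ref{app:means} and~\ref{app:fixed}. The statement corrects three details in the arXiv version of \citet{SGL}. The third aligned point exists only when $R^2>|h|$. A balanced target has the additional fixed point $(0,0,-1)$. The eigenvalues $\lambda_\pm$ printed there for type (ii) should be replaced by \eqref{eq:eig} and \eqref{eq:eig0}. None of this affects their conclusions about stability.

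\subsubsection{Small and large separation}
By Theorem~\ref{thm:main}, a stable collapsed state must be of type (iii). Equation \eqref{eq:third} lets us study these points without solving for them.

\begin{theorem}\label{thm:collapse}
Fix the weights and a number $a\in(0,\frac34]$. The following hold with bounds on $R$ that do not depend on $d$.
\begin{enumerate}
\item[(a)] If $w_1=w_\star$ and $R$ is small enough, there is no fixed point of type (iii).
\item[(b)] If $R$ is large enough, every trajectory that starts with $m_1,m_2\ge a$ or with $m_1,m_2\le-a$ collapses. Moreover, there is a fixed point with $\frac18<s<1$ that is a local minimum of $\cL$ and attracts the statistics of all nearby configurations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:collapse}.

\subsection{Learning the weights}
\citet{SGL} consider two ways of training the weights, a reparametrized and a projected one:
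\begin{equation}\label{eq:wflow}
\dot w_1=-(w_1^2+w_2^2)(\partial_{w_1}\cL-\partial_{w_2}\cL)
\qquad\text{or}\qquad
\dot w_1=-(w_2\,\partial_{w_1}\cL-w_1\,\partial_{w_2}\cL),
\end{equation}
with $\dot w_2=-\dot w_1$. Either one forms a closed system with \eqref{eq:flow}, by the following formula, proved in Appendix~\ref{app:weights}.

\begin{proposition}\label{prop:weights}
We have
\[
\partial_{w_1}\cL=1+\log\frac{w_1}{w_\star}+R^2(1-m_1)-\E\log\sigma\Big(\log\frac{w_1}{w_2}-y_s\Big)+\E\log\sigma(2R^2m_1+2Rz+2h).
\]
The substitution $(w_1,w_2,w_\star,h,m_1)\to(w_2,w_1,1-w_\star,-h,-m_2)$ gives $\partial_{w_2}\cL$.
\end{proposition}

\section{Conclusion}
Equation \eqref{eq:vector} contains the whole fixed point analysis of this model. Its inner products give the reduced dynamics, its zeros give the classification, and its component orthogonal to the target gives the spectrum at the corners.

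Some observations of \citet{SGL} are not proved here. Their numerics suggest a single critical radius $R_c$ for collapse, whereas Theorem~\ref{thm:collapse} treats only small and large $R$. We also do not address their heuristic estimate of the duration of quasi-mode collapse, or their experiments with normalizing flows.

\appendix
\section*{\LARGE Appendix}
\section{Derivation and analysis of the reduced dynamics}

\subsection{Notation}
Let $\varphi_i$ be the density of $\cN(\mu_i,I_d)$ and $\E_i$ the expectation under it. Let $\pi_i=w_i\varphi_i/q$ be the posterior probability of component $i$. Then $\pi_1+\pi_2=1$, and $w_i\E_i[F]=\E_q[\pi_iF]$ for integrable $F$. The function $\log(q/p)$ grows at most linearly in $x$ and has bounded gradient, locally uniformly in the parameters. This justifies differentiating under the integral and integrating by parts.

\subsection{Evolution of the means}\label{app:means}
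\begin{proof}[Proof of \eqref{eq:vector} and Theorem~\ref{thm:main}(a)]
We have $\nabla_{\mu_i}q=-w_i\nabla_x\varphi_i$ and
$\nabla_x\log(q/p)=\sum_l\pi_l\mu_l-\tanh(\mu_\star\cdot x+h)\mu_\star$. An integration by parts gives
\begin{equation}\label{eq:grad}
\nabla_{\mu_i}\cL=\int\Big(1+\log\frac qp\Big)\nabla_{\mu_i}q
=w_i\,\E_i\Big[\nabla_x\log\frac qp\Big]
=\sum_l\E_q[\pi_i\pi_l]\,\mu_l+w_ig_i\,\mu_\star .
\end{equation}
Under $\E_i$, the variable $\log(\varphi_j/\varphi_i)=(\mu_j-\mu_i)\cdot x$ has the law of $y_s$. Hence
\[
\E_q[\pi_1\pi_2]=\E_q[\pi_1\pi_2(\pi_2+\pi_1)]=w_1\E_1[\pi_2^2]+w_2\E_2[\pi_1^2]=f .
\]
So $-\dot u_i$ is the projection of $fu_j+w_ig_iu_\star$ onto $u_i^\perp$, which is \eqref{eq:vector}. Taking inner products with $u_\star$ and $u_j$ gives \eqref{eq:flow}.
\end{proof}

\subsection{Fixed points}\label{app:fixed}
The system \eqref{eq:flow} does not involve $d$, so in this subsection we take $d=3$. A point of $[-1,1]^3$ then comes from unit vectors if and only if $\det P\ge0$, since the other principal minors of $P$ are nonnegative.

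\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider first a point with $\det P\ge0$. Since $\|\dot u_i\|^2=-\dot u_i\cdot(fu_j+w_ig_iu_\star)$, we have
\[
\|\dot u_1\|^2+\|\dot u_2\|^2=-(f\dot s+w_1g_1\dot m_1+w_2g_2\dot m_2).
\]
The statistics are therefore at rest if and only if the means are, that is,
\begin{equation}\label{eq:rest}
fu_2+w_1g_1u_\star\in\mathbb Ru_1\qquad\text{and}\qquad fu_1+w_2g_2u_\star\in\mathbb Ru_2 .
\end{equation}
As $f>0$, this makes the three vectors linearly dependent, so $\det P=0$.

If $u_2=\pm u_1$, then \eqref{eq:rest} says that $u_1=\pm u_\star$ or $g_1=g_2=0$. The first alternative gives the corners. The second gives $m_1=m_2=m_0$, which for $s=-1$ requires $m_0=0$. These are types (i) and (ii).

If $u_1,u_2$ are independent, then \eqref{eq:rest} forces $g_1g_2\neq0$ and prescribes the two coordinates of $u_\star$ in this basis. This is \eqref{eq:third}. Both coordinates are nonzero, so $|m_i|<1$. Also $m_1-m_2=(c_1-c_2)(1-s)$. If $c_i>0>c_j$, this gives $m_i>m_j$, whereas \eqref{eq:third} gives $g_i>0>g_j$. That is impossible because $g$ decreases, so $c_1c_2>0$. If $m_1=m_2$, then $c_1=c_2$ and $g_1=g_2$, so $w_1=w_2$.

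It remains to exclude the points with $\det P<0$, which correspond to no means. Write $\dot s=-(A_1+A_2)$ with $A_i=(1-s^2)f+w_i(m_j-m_is)g_i$. From $\det P=(1-m_i^2)(1-s^2)-(m_j-m_is)^2$ we get
\[
(1-m_i^2)A_i=f\det P-(m_j-m_is)\,\dot m_i .
\]
At a fixed point one of the $A_i$ is nonnegative, so $\det P\ge0$.
\end{proof}

\paragraph{Hessian ---}
We first record how $f$ depends on the distance between the means. Put $r=\|\mu_1-\mu_2\|^2/4=R^2(1-s)/2$ and $\psi(y)=(w_1e^y+w_2e^{-y})^{-1}$. Centering the integral $f=w_1w_2\int\varphi_1\varphi_2/q$ at the midpoint of the means gives
\begin{equation}\label{eq:k}
f=w_1w_2\,k(r),\qquad k(r)=e^{-r/2}\,\E\,\psi(\sqrt r z),\qquad k'(r)=-4w_1w_2\,e^{-r/2}\,\E\big[\psi(\sqrt rz)^3\big]<0 .
\end{equation}
The last formula follows from the heat equation and $\psi''=\psi-8w_1w_2\psi^3$. Thus $f$ is $C^1$ and increasing on $[-1,1]$, with $f(1)=w_1w_2$. As $\psi$ is bounded, $\kappa=k(R^2)$ decreases strictly from $1$ to $0$.

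\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
\emph{Spectrum at the corners.} Let $\xi_i=u_i-m_iu_\star$. Projecting \eqref{eq:vector} onto $u_\star^\perp$ gives $\dot\xi_i=-\sum_lM_{il}\xi_l$. So the Gram matrix $Y$ of $\xi_1,\xi_2$ satisfies
\[
\dot Y=-(MY+YM),\qquad Y=\begin{pmatrix}1-m_1^2&s-m_1m_2\\ s-m_1m_2&1-m_2^2\end{pmatrix}.
\]
The entries of $Y$ are local coordinates near a corner and vanish there. Hence $H$ is similar to the map $Y\mapsto MY+YM$ on symmetric matrices, with $M$ evaluated at the corner. If $M$ has eigenvalues $\lambda_1,\lambda_2$, this map has eigenvalues $2\lambda_1$, $\lambda_1+\lambda_2$ and $2\lambda_2$. This proves \eqref{eq:eig} and reduces stability to the signs of $\lambda_1,\lambda_2$.

\emph{Aligned corners.} At $(m,m,1)$ with $m=\pm1$, the vector $e=(w_2,-w_1)^\top$ gives
\begin{equation}\label{eq:split}
e^\top Me=-w_1w_2\big(1+mg(m)\big)<0,
\end{equation}
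because $f(1)=w_1w_2$ and $|g|<1$. Both points are unstable.

\emph{Opposite corners.} Let $w_1=w_\star$. At $\mu_1=-\mu_2=\mu_\star$ we have $q=p$, so the full gradient \eqref{eq:grad} vanishes. Since $\E_q[\pi_i^2]=w_i-f$, this reads
\begin{equation}\label{eq:ends}
g(1)=2w_2\kappa-1,\qquad g(-1)=1-2w_1\kappa .
\end{equation}
Substituting into $M$, with $f=w_1w_2\kappa$, we find
\[
\frac{\det M}{w_1w_2}=
\begin{cases}1-\kappa&\text{at }(1,-1,-1),\\ 1-\kappa-2\delta^2\kappa^2&\text{at }(-1,1,-1).\end{cases}
\]
In both cases $M$ is affine in $\kappa$ and equals $\diag(w_1,w_2)$ at $\kappa=0$. It is therefore positive definite below the unique positive root of its determinant, and indefinite above it. The roots are $1$ and $2/(1+\sqrt{1+8\delta^2})$ respectively, which gives both claims.

\emph{The remaining points.} Here $s=\pm1$, and both $g_i$ and $m_j-m_is$ vanish. By \eqref{eq:flow}, the last row of $H$ is $(0,0,-4sf)$ and its upper left $2\times2$ block is $M+b\diag(w_1,w_2)$. This gives \eqref{eq:eig0}. The eigenvalue with the minus sign before the root is at most $b/2<0$.
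\end{proof}

\subsection{Evolution of the weights}\label{app:weights}
Both schemes in \eqref{eq:wflow} move an unnormalized vector $v$ from $v=(w_1,w_2)$ and then renormalize. At that point $v_1/(v_1+v_2)$ has gradient $(w_2,-w_1)$. The reparametrized scheme has velocity $-(\partial_{w_1}\cL-\partial_{w_2}\cL)(w_2,-w_1)$, and the projected scheme has velocity $-(\partial_{w_1}\cL,\partial_{w_2}\cL)$. The chain rule gives \eqref{eq:wflow}.

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Since $\partial_{w_1}q=\varphi_1$, we have $\partial_{w_1}\cL=1+\E_1\log(q/p)$. Let $\varphi_\star$ be the density of $\cN(\mu_\star,I_d)$. Insert $q=w_1\varphi_1/\pi_1$ and $p=w_\star\varphi_\star/\sigma(2\mu_\star\cdot x+2h)$, and use $\E_1\log(\varphi_1/\varphi_\star)=R^2(1-m_1)$. Relabeling the components of both mixtures gives $\partial_{w_2}\cL$.
\end{proof}

In the formula of \citet{SGL}, our constant $1$ appears as the sum $\E_1\pi_1+\frac{w_2}{w_1}\E_2\pi_1=\E_q[\pi_1]/w_1$.

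\subsection{More components and free norms}
The derivation of \eqref{eq:grad} uses neither the number of components of $q$ nor the norms of their means. The coefficients $\E_q[\pi_i\pi_l]$ depend only on the weights and the inner products of the means. So \eqref{eq:grad} also closes the Euclidean flow, and the flow with $K$ components, on the Gram matrix of $\mu_\star,\mu_1,\dots,\mu_K$.

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

\subsection{Small separation}
Let $w_1=w_\star$ and suppose that points of type (iii) exist along a sequence $R\to0$. Put $\tau_i=-g_i$. Then
\[
(c_1,c_2)=k(r)\Big(\frac{w_1}{\tau_2},\frac{w_2}{\tau_1}\Big),\qquad 1\ge k(r)\ge\kappa\to1,\qquad \tau_i\to\tanh h=\delta .
\]

If $\delta=0$, then $g$ is odd and $|\tau_i|\le R^2|m_i|$. Since $c_1c_2>0$, the numbers $m_1,m_2,\tau_1,\tau_2$ have the same sign. For small $R$ we reach a contradiction:
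\[
1=\|u_\star\|^2=c_1m_1+c_2m_2\ge\frac{\kappa}{2R^2}\Big(\frac{m_1}{m_2}+\frac{m_2}{m_1}\Big)\ge\frac\kappa{R^2}.
\]

Otherwise we may assume $\delta>0$, by relabeling. Then \eqref{eq:third} gives $w_1u_1+w_2u_2-\delta u_\star\to0$. As $\|w_1u_1+w_2u_2\|^2=\delta^2+2w_1w_2(1+s)$, it follows that $(m_1,m_2,s)\to(1,-1,-1)$. By \eqref{eq:ends} and $|g'|\le R^2$, we get $\tau_1=1-2w_2\kappa+o(R^2)$ and $\tau_2=2w_1\kappa-1+o(R^2)$. Therefore, for small $R$,
\[
c_1-c_2\ge\kappa\Big(\frac{w_1}{\tau_2}-\frac{w_2}{\tau_1}\Big)
=1+\frac{1-\kappa}{(1-2w_2\kappa)(2w_1\kappa-1)}+o(R^2)>1,
\]
because $1-\kappa\sim4w_1w_2R^2$ by \eqref{eq:k} and the denominator tends to $\delta^2$. Since $c_1,c_2>0$, this contradicts $1=\|c_1u_1+c_2u_2\|\ge c_1-c_2$. \qed

\subsection{Large separation}
The symmetry $(\mu_\star,w_\star)\to(-\mu_\star,1-w_\star)$ lets us treat only $m_1,m_2\ge a$. As $R\to\infty$,
\begin{equation}\label{eq:limit}
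g\to-1\quad\text{and}\quad g'\to0\qquad\text{uniformly on }[a,1].
\end{equation}
Indeed, outside an event of probability at most $e^{-a^2R^2/8}$, the argument of $\tanh$ in \eqref{eq:g} is at least $aR^2/2-|h|$.

\paragraph{A trapping region ---}
We have $\psi\le1/(2\sqrt{w_1w_2})$, so $f\le e^{-r/2}/4$ by \eqref{eq:k}. Also $|m_j-m_is|\le\|u_j-su_i\|=\sqrt{1-s^2}\le2\sqrt r/R$. Hence
\[
\dot m_i\ge-\frac1R-w_i(1-m_i^2)g(m_i).
\]
For large $R$, the right side is bounded below by a positive constant for $m_i\in[a,\frac34]$. So every trajectory starting with $m_1,m_2\ge a$ enters the compact set $C=\{(u_1,u_2):m_1,m_2\ge\frac34\}$ and stays there, and the boundary of $C$ contains no fixed point. In the interior of $C$ we have $s=m_1m_2+\xi_1\cdot\xi_2>\frac9{16}-\frac7{16}=\frac18$. By Theorem~\ref{thm:main}(b) and \eqref{eq:limit}, a fixed point in $C$ is either $(1,1,1)$ or of type (iii).

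\paragraph{Points of type (iii) in $C$ attract ---}
Differentiate \eqref{eq:vector} along tangent vectors $\eta_i\perp u_i$. At a fixed point, the Hessian of $\cL/R^2$ on the product of unit spheres is then the quadratic form
\begin{equation}\label{eq:Q}
Q(\eta)=\sum_{i,l}M_{il}\,\eta_i\cdot\eta_l+f'(s)(\eta_1\cdot u_2+\eta_2\cdot u_1)^2+\sum_iw_ig'(m_i)(\eta_i\cdot u_\star)^2 .
\end{equation}
At a point of type (iii), set $\zeta=c_1\eta_1+c_2\eta_2$. Inserting \eqref{eq:third} into \eqref{eq:vector} gives $M_{ii}=fc_i/c_j$, so the first term of $Q$ is $f\|\zeta\|^2/(c_1c_2)$. The second term is nonnegative. In the third, $\eta_i\cdot u_\star=(c_j/c_i)\,\zeta\cdot u_j$. By \eqref{eq:limit}, uniformly over such points in $C$,
\[
\frac f{c_1c_2}=\frac{w_1w_2g_1g_2}{f}\ge g_1g_2\to1,\qquad \frac{c_1}{c_2}=\frac{w_1g_1}{w_2g_2}\to\frac{w_1}{w_2},\qquad g'(m_i)\to0 .
\]
Thus $Q(\eta)\ge\frac12\|\zeta\|^2$ for large $R$.

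If $\zeta=0$, then $\eta=(c_2\nu,-c_1\nu)$ with $\nu\perp u_1,u_2$. Choose $n$ in the plane of the means with $n\cdot u_1=c_2$ and $n\cdot u_2=-c_1$. Then $\eta$ is generated by the infinitesimal rotation $\nu n^\top-n\nu^\top$, which fixes $u_\star$. So $Q$ is positive definite transversally to the rotations about $u_\star$, and these rotations preserve both $\cL$ and the statistics. Up to rotation, the point is a nondegenerate local minimum. Its statistics are therefore an isolated and attracting fixed point.

\paragraph{Existence and convergence ---}
Take a minimizer of $\cL$ on $C$. It is a fixed point, since $C$ is forward invariant and $\cL$ decreases strictly away from fixed points. It thus lies in the interior of $C$ and is a local minimum. It is not $(1,1,1)$, because there $Q$ reduces to its first term, which takes negative values by \eqref{eq:split}. So it is of type (iii), has $\frac18<s<1$, and is attracting.

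Finally, the limit set of a gradient trajectory in $C$ is nonempty and connected, and consists of fixed points. In terms of the statistics, it either contains an isolated point of type (iii), and then equals it, or it is $\{(1,1,1)\}$. In both cases the trajectory collapses. \qed

\end{document}
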